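# Euclidean random matrices with rapidly decaying springs: resonant damping and the failure of Rayleigh's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rayleigh's law holds order by order in the high-density expansion of euclidean random matrix theory. We ask whether it gives the true long-wave line width at fixed density. For Poisson sites in $d\ge2$ with force constants $e^{-r^\nu}$ we prove that it does not in two cases: for $\nu>d$ at every density, and for $\nu=d$ when the mean number $\alpha$ of sites in a unit ball is below one. The Brillouin line is then asymptotically Lorentzian, with half-width $\frac\pi2\omega^3g(\omega^2)$, where $g$ is the probability density of a diagonal matrix element. This is $\omega^{1+o(1)}$ in the first case and an explicit multiple of $\omega^{1+2\alpha}$ in the second. For Gaussian springs in the plane the threshold is sharp, in that the width is at most $\omega^{3-\epsilon}$ for $\alpha\ge1$. For all $\nu\ge d$ the velocity autocorrelation function of the diffusion problem is $O(\tau^{-2+\epsilon})$, so it has no tail matching the anomalous damping.

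## I. INTRODUCTION

A sound wave of low frequency $\omega$ in a $d$-dimensional medium with frozen disorder is expected to be damped at the Rayleigh rate $\omega^{d+1}$. The standard test case without a lattice is the harmonic network on random sites $x_i$,

$$\ddot u=-Hu,\qquad (Hu)_i=\sum_{j\ne i} t_{ij}(u_i-u_j),\qquad t_{ij}=t(|x_i-x_j|).\tag{1}$$

Early work [1] obtained a width $\omega^2$ in $d=3$. Ganter and Schirmacher [2] showed that the responsible terms cancel to second order in the inverse density. They also argued that Rayleigh's law is equivalent to the tail $Z(\tau)\propto\tau^{-(d+2)/2}$ of the velocity autocorrelation function (VAF) of the walk $\dot n=-Hn$, both being read off from the frequency-dependent diffusivity $D(z)$. Grigera et al. [3] extended the cancellation to all orders and found a further term of Rayleigh size. Self-consistent theory [4] and simulations with Gaussian springs [5] also give Rayleigh damping.

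None of this decides what happens at fixed density as $\omega\to0$. A site inside a large void is an oscillator of very low frequency and can absorb sound resonantly. Such a void has exponentially small probability at high density, so no order of the expansion contains it. Can these sites outweigh Rayleigh scattering, and if so, what replaces it?

Let the sites be Poisson with density $\rho$, let $v_d$ be the volume of the unit ball, and take

$$t(r)=e^{-r^\nu},\qquad \nu\ge d\ge2,\qquad \alpha=\rho v_d,\qquad a=d/\nu .\tag{2}$$

Write $\mathbb E_0$ for the average seen from a typical site, $X_\tau$ for the displacement of the walk, and $D$ for its diffusion constant. The spectral measure $\mu_k$ of a plane wave is defined by $\mathbb E_0e^{ik\cdot X_\tau}=\int e^{-\lambda\tau}\mu_k(d\lambda)$. The Brillouin line is the law of $\omega=\sqrt\lambda$ under $\mu_k$. Let $g$ be the probability density of the diagonal element $h=\sum_{j\neq0}t_{0j}$.

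**Theorem.** *Assume (2) and fix $\rho>0$.*

*(A) Let $\nu>d$, or let $\nu=d$ and $\alpha<1$. There are frequencies $\omega_k\sim\sqrt D\,|k|$ such that, as $k\to0$, the law of $(\omega-\omega_k)/\Delta_k$ tends to $dx/[\pi(1+x^2)]$, where*

$$\Delta_k=\frac\pi2\,\omega_k^3\,g(\omega_k^2).\tag{3}$$

*With Euler's constant $\gamma$,*

$$\Delta_k=\frac{\pi e^{-\gamma\alpha}}{2\Gamma(\alpha)}\,\omega_k^{1+2\alpha}\qquad(\nu=d),\tag{4}$$

$$\Delta_k\sim\frac{\pi\alpha a}{2}\,\omega_k\,(\ln\omega_k^{-2})^{a-1}\exp\big[-\alpha(\ln\omega_k^{-2})^{a}\big]\qquad(\nu>d).\tag{5}$$

*(B) Let $\nu=d$ and $\alpha\ge1$. For every $\epsilon>0$ there are $\omega_k\sim\sqrt D\,|k|$ such that $(\omega-\omega_k)/|k|^{3-\epsilon}\to0$ in law.*

*(C) In all cases and for every $\epsilon>0$, $Z(\tau)=O(\tau^{-2+\epsilon})$ as $\tau\to\infty$, and $D(z)-D=O(z^{1-\epsilon})$ as the real Laplace variable $z\downarrow0$.*

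The closest rigorous work concerns the walk. Isolated sites destroy the diffusive isoperimetric and Poincaré inequalities when $\nu>d$ [6], but the walk remains diffusive for every $\nu$ [7]. The low-density spectrum for exponential springs was studied in [8]. These works do not treat the line shape. Damping by a continuum of attached oscillators is a familiar idea in structural acoustics [9]. Here the oscillators and the medium are parts of one random network, with no small coupling constant.

In the following we bound the static response (Sec. III), count the resonances (Sec. IV), and show that a plane wave stays coherent away from them (Sec. V). The line shape then follows from energy balance (Sec. VI). We borrow the compactness approach to regularity from [10], the dominance of single points among isolated clusters from [11], the use of resolvent concentration in place of diagrams from [12], and the stepwise approach to the real axis from [13].

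## II. FORMALISM

We use the averaged propagator

$$G(p,z)=\int\frac{\mu_p(d\lambda)}{\lambda-z},\qquad z=E+i\eta,\tag{6}$$

which is that of [2] with $z\to-z$. Put $R=(H-z)^{-1}$ and $\mathcal E_A(u,v)=\frac12\sum_{i,j\in A}t_{ij}(u_i-u_j)(v_i-v_j)$, with $\mathcal E_A(u)=\mathcal E_A(u,u)$. Three known facts are needed.

**(F1)** ([7], Theorems 1.2 and 3.6, and [14].) $X_\tau/\sqrt\tau$ tends to a Gaussian of covariance $2D\,\mathrm{Id}$ with $D>0$, and $\mathbb E_0|X_\tau|^2\le C\tau$. There are coordinates $Y_i$ with $HY=0$, stationary increments of finite mean energy, and $\max_{|x_i|\le r}|Y_i-x_i|=o(r)$ almost surely. They satisfy $\frac12\mathbb E_0\sum_jt_{0j}\,x_j\otimes(Y_j-Y_0)=D\,\mathrm{Id}$.

**(F2)** ([15], applied to occupied cubes of a large fixed side.) To each vertex $x$ of a cubic lattice one can attach, in a stationary way, a site $\pi(x)$ and a radius $\mathcal R_x\ge1$ with an exponential tail. Inside $B(x,\mathcal R_x)$, chains of bounded steps join $\pi(x)$ to the sites attached to the neighbours of $x$.

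**(F3)** [16] A Poisson configuration $\xi$ obeys the Mecke formula $\mathbb E\sum_{x\in\xi}f(x,\xi)=\rho\int\mathbb Ef(x,\xi+x)\,dx$ and the inequality

$$\operatorname{Var}T\le\rho\int\mathbb E|T(\xi+x)-T(\xi)|^2dx.\tag{7}$$

### Scales

The small parameter is a squared frequency $s$. Put $\Lambda=\ln(1/s)$ and $\ell=\Lambda^{1/(2\nu)}$, so that $t(\ell)=e^{-\sqrt\Lambda}=s^{o(1)}$.

*Negligible* means $O(s^n)$ for every $n$. Negligible additive errors are omitted. We write $X\prec X'$ if, for each $\epsilon>0$, $|X|\le s^{-\epsilon}X'$ outside an event of negligible probability. This event never depends on an arbitrary function $u$ in the statement. All variables that we average have polynomially bounded moments, so $\prec$ passes to averages.

We work on a torus of side $L\in[s^{-3},2s^{-3}]$ and delete springs longer than $\Lambda$. Divide the torus into cells of side about $\ell/(10d)$. A configuration is *regular* if each cell holds at most $\Lambda$ sites and each ball of radius $\Lambda^8$ meets at most $\Lambda/\ell$ empty cells. Irregularity has negligible probability, by the Poisson tail and the bound $(\Lambda^Ce^{-c\ell^d})^{\Lambda/\ell}$.

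On regular configurations the Combes–Thomas estimate makes $R_{ij}$ negligible beyond distance $s^{-5/2}$ when $\eta\ge s^2$. It makes the kernel of $K=(H+s)^{-1}$ negligible beyond $\varrho=s^{-1/2}\Lambda^C$.

Now $\mu_p$ is the spectral measure of the constant function for $e^{-ip\cdot x}He^{ip\cdot x}$, acting on functions of the environment seen from a site. By the locality just noted, the torus solution solves this infinite-volume resolvent equation with negligible residual. Hence, for $p\in(2\pi/L)\mathbb Z^d$, the torus and the cutoff change $G$ negligibly.

### Anchored sites and pockets

A site is *anchored* if a chain of steps of length at most $\ell$ leads from it to distance $\Lambda^2$. Otherwise it is *loose*. A *pocket* is a connected component of loose sites under steps of length at most $\Lambda$. Let $y(x)$ be the anchored site nearest to $x$. Write $\operatorname{osc}_xu$ for the oscillation of $u$ over the anchored sites of $B(x,\Lambda^7)$, and $|u|_x$ for its $\ell^2$ norm over all sites of that ball.

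Consider a regular configuration. An extreme site of a finite $\ell$-cluster has an empty half-ball of radius $\ell$ beside it. So each loose site is within $2\Lambda^2$ of an empty cell, and pockets have diameter at most $\Lambda^3$. Each pocket is linked to anchored sites, since no half-ball of radius $\Lambda$ is empty.

In a cube of side $4\Lambda^7$, all but $\Lambda/\ell$ of the layers of cells in each direction are fully occupied. These layers form one $\ell$-connected set, which every $\ell$-chain of extent $\Lambda^2$ must join. Thus $|y(x)-x|\le\Lambda^2$ and

$$(\operatorname{osc}_xu)^2\prec\mathcal E_{B(x,\Lambda^8)}(u).\tag{8}$$

Let $H_P$ be the principal submatrix of $H$ on a pocket $P$, and let $\hat u$ be the harmonic extension into $P$ of the values of $u$ outside. If $(H-z)u=f$, then

$$u=\hat u+(H_P-z)^{-1}(z\hat u+f)\quad\text{on }P.\tag{9}$$

By the maximum principle, $\hat u$ lies in the convex hull of the neighbouring anchored values.

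## III. STATIC RESPONSE: $K=(H+s)^{-1}$

### A. One annulus

Fix $\epsilon>0$ and $M\ge32$. For $s^{-\epsilon}\le r\le L/(4M)$ let $\mathcal A=\{r<|x|<Mr\}$. Let $\chi$ be smooth, radial and nonincreasing, with $\chi=1$ for $|x|\le3$ and $\chi=0$ for $|x|\ge4$. With $\chi_i=\chi(x_i/r)$ put

$$\mathcal F(u)=-\tfrac14\sum_{i,j}t_{ij}(u_i^2-u_j^2)(\chi_i-\chi_j).$$

Call $\mathcal A$ *good* if $\mathcal F(u)\le C_0M^{-d}\mathcal E_{\mathcal A}(u)$ for every real $u$ with $\mathcal E(u,\chi)=0$ and with $Hu=0$ in $2r<|x|<(M-1)r$. This depends only on the sites in $\mathcal A$. We show that, for a constant $C_0$ independent of $M$, its probability tends to one uniformly in $r$.

Otherwise there is a sequence $(s,r)$, with $\sum s<\infty$, along which infinitely many annuli are bad with positive probability. Almost surely the configurations are eventually regular and have $\mathcal R_x\le\Lambda^2$ in $\mathcal A$. Take violating functions with $\mathcal E_{\mathcal A}(u)=r^d$. We may subtract constants from them.

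Let $\tilde u$ interpolate $u_{\pi(x)}$ multilinearly. By (F2) and Cauchy–Schwarz,

$$\sum_x\mathcal R_x^{-2d-1}|\nabla\tilde u(x)|^2\le Cr^d$$

in the interior of $\mathcal A$. Let $\mathbf j_u$ be the average over lattice cubes of the current density $\frac12\sum_{i,j}t_{ij}(x_j-x_i)(u_j-u_i)\delta_{x_i}$.

Fix $q<2$ close to 2. By Hölder's inequality and the ergodic theorem, $(\nabla\tilde u)(r\,\cdot)$ and $\mathbf j_u(r\,\cdot)$ have $L^q$ norms eventually at most $CM^{d/q-d/2}$. Along a subsequence the currents converge weakly to some $\mathbf j$. By Rellich's theorem $r^{-1}\tilde u(r\,\cdot)\to U$ strongly in $L^{q/(q-1)}_{\rm loc}$.

By (8) and the maximum principle, $|u_i-\tilde u(x_i)|^2$ is at most $s^{-o(1)}$ times the energy in $B(x_i,\Lambda^8)$. Replacing $u_i$ by $\tilde u(x_i)$ in the undifferentiated factors below therefore costs $s^{-o(1)}r^{d-1}=o(r^d)$.

For a test function $\varphi(x/r)$ we have $\mathcal E(u,\varphi)=0$ and, up to the negligible cutoff error, $\mathcal E(u,\varphi Y)=\mathcal E(Y,\varphi u)$. By (F1) the limits are

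$$\int\mathbf j\cdot\nabla\varphi=0,\qquad\int\big[(e\cdot x)\,\mathbf j-\rho D\,Ue\big]\cdot\nabla\varphi=0\quad\text{for all }e\in\mathbb R^d.$$

This is Tartar's argument, and it gives $\mathbf j=\rho D\nabla U$. So $U$ is harmonic, has no net flux, and satisfies $|\nabla U|\le CM^{-d/2}$ on $|x|=M/2$. Moreover $r^{-d}\mathcal F(u)\to-\rho D\int U\nabla U\cdot\nabla\chi$.

Expand $U$ in orthonormal spherical harmonics, with radial factors $c_l^+|x|^l+c_l^-|x|^{2-d-l}$. The $l=0$ term is constant. For $3\le b\le4$,

$$\int_{|x|=b}U\partial_nU=\sum_{l\ge1}\Big[l(c_l^+)^2b^{2l+d-2}-(d-2)c_l^+c_l^--(l+d-2)(c_l^-)^2b^{2-d-2l}\Big]\le C\sum_{l\ge1}l\,4^{2l}(c_l^+)^2 .$$

The gradient bound gives $\sum_{l\ge1}(c_l^+)^2(M/2)^{2l}\le CM^{2-d}$, so the right side is at most $CM^{-d}$. The limit of $r^{-d}\mathcal F(u)$ is $\rho D$ times an average of these surface integrals. For large $C_0$ this is a contradiction.

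### B. All scales

If $Hu=0$ in $B(0,Mr)$, then $\mathcal E(u,\chi)=\mathcal E(u,\chi u)=0$, and so $\mathcal F(u)\ge\mathcal E_{B(0,r)}(u)$. Passing inward through a good annulus thus multiplies the enclosed energy by at most $C_0M^{-d}$. A bad one does not increase it.

The $O(\Lambda)$ annuli with $r=s^{-\epsilon}M^n$ are independent. The probability that more than $\epsilon\Lambda/\ln M$ of them are bad is at most $2^{C\Lambda}o(1)^{\epsilon\Lambda/\ln M}$, which is negligible. For large $M$ the factors $C_0$ total at most $s^{-\epsilon}$. With (8) and a union bound over centres we conclude that, for $\Lambda^8\le r\le L/4$,

$$Hu=0\text{ in }B(x,r)\quad\Longrightarrow\quad(\operatorname{osc}_xu)^2\prec r^{-d}\mathcal E_{B(x,r)}(u).\tag{10}$$

### C. Green's functions

Write $[x]=1+|x|$, and let $H^+$ be the pseudoinverse of $H$. Take anchored $y,y'\in B(x,\Lambda^7)$ and put $\phi=H^+(\mathbf 1_y-\mathbf 1_{y'})$. By (8), $\mathcal E(\phi)=\phi_y-\phi_{y'}\prec1$.

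For $|x-x'|\ge\Lambda^9$ let $A=B(x',r)$ with $r=|x-x'|/(4d)$, and solve $\mathcal E(\phi',\cdot)=\mathcal E_A(\phi,\cdot)$. Then $\mathcal E(\phi')\le\mathcal E_A(\phi)$, and $\phi'$ is harmonic in $B(x,r)$. By (10),

$$\mathcal E_A(\phi)=\phi'_y-\phi'_{y'}\prec r^{-d/2}\mathcal E_A(\phi)^{1/2}.$$

A second use of (10) gives $\operatorname{osc}_{x'}\phi\prec[x-x']^{-d}$.

Sum this along paths leading away from $x$, use the maximum principle in pockets, and fix the constant by $\sum_i\phi_i=0$. The result is $\phi_i\prec[x_i-x]^{1-d}$ at every site. By symmetry of $H^+$ this bounds $\operatorname{osc}_x(H^+\mathbf 1_i)$. For anchored $i$, the same summation then gives $H^+_{ij}\prec[x_i-x_j]^{2-d}$.

Let $i'$ be anchored and at distance at least $L/3$ from $i$. The function $K\mathbf 1_i-H^+(\mathbf 1_i-\mathbf 1_{i'})$ is subharmonic in $B(x_i,L/4)$ and is $\prec L^{2-d}$ on the boundary layer. Hence

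$$K_{ij}\prec[x_i-x_j]^{2-d}\qquad(i\text{ anchored}).\tag{11}$$

Finally, $K(\mathbf 1_y-\mathbf 1_{y'})=\phi-sK\phi$. For anchored $i$,

$$s(K|\phi|)_i\prec s\sum_{|x_j-x_i|\le\varrho}[x_i-x_j]^{2-d}[x_j-x]^{1-d}\prec[x_i-x]^{1-d}.$$

The maximum principle for $H+s$ extends the resulting bound on $K(\mathbf 1_y-\mathbf 1_{y'})$ to pockets. So, for every site $i$,

$$\operatorname{osc}_x(K\mathbf 1_i)\prec s^{-1/2}J(x-x_i),\qquad J(x):=s^{1/2}[x]^{1-d}e^{-|x|/\varrho}.\tag{12}$$

Note that $\|J\|_1\prec1$ and $\|J\|_2^2\prec s$. Write $J*u(x)=\sum_iJ(x-x_i)u_i$. If $u=Rf$ and $|z|\le Cs$, then $u=K[(z+s)u+f]$, and we conclude that

$$\operatorname{osc}_xu\prec s^{1/2}\,J*\big(|u|+|f|/s\big)(x).\tag{13}$$

## IV. RESONANT POCKETS: $\sigma(d\lambda)$

Let $P$ be the pocket of a typical site, if it has one of diameter at most $\Lambda^3$. Let $(\lambda_n,\phi_n)$ be the normalized eigenpairs of $H_P$. Define

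$$N=\mathbb E_0\sum_n\delta_{\lambda_n},\qquad\sigma=\mathbb E_0\sum_n\frac{\langle1,\phi_n\rangle^2}{|P|}\,\delta_{\lambda_n},\qquad F(\lambda)=e^{-\alpha(\ln1/\lambda)^a}.$$

Then $\sigma\le N$, and single-site pockets contribute equally to both. The number $F(\lambda)$ is the probability that a site has no spring stronger than $\lambda$. Throughout, $I\subset[s/4,4s]$ is an interval with $|I|\ge s^{2-c}$ for some fixed $c>0$. We distinguish three classes of pockets.

### A. Single sites

For a Poisson sum $T=\sum_jf(x_j)$ with $f\ge0$, the Mecke formula gives

$$\mathbb E[T;\,T\in I]=\rho\,\mathbb E\int f(y)\,\mathbf 1\{T+f(y)\in I\}\,dy.\tag{14}$$

For $f=t$ and $\lambda<1$ this reads $\lambda g(\lambda)=\alpha a\,\mathbb E\big[(\ln\frac1{\lambda-h})^{a-1};\,h<\lambda\big]$.

If $a=1$, it forces $g\propto\lambda^{\alpha-1}$ on $(0,1)$. This is the generalized Dickman law. The constant follows from $\mathbb Ee^{-qh}=\exp[-\alpha\int_0^1(1-e^{-qx})\,dx/x]\sim e^{-\gamma\alpha}q^{-\alpha}$.

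If $a<1$, the springs weaker than $\lambda$ have total mean $o(\lambda)$. So $\mathbb P(h<\lambda/2)\sim\mathbb P(h<\lambda)\sim F(\lambda)$. Thus

$$g(\lambda)=\frac{e^{-\gamma\alpha}}{\Gamma(\alpha)}\lambda^{\alpha-1}\quad(a=1),\qquad\lambda g(\lambda)\sim\alpha a\Big(\ln\frac1\lambda\Big)^{a-1}F(\lambda)\quad(a<1).\tag{15}$$

In both cases $\int_Ig\asymp\Lambda^{a-1}F(s)|I|/s$. Single sites contribute $\int_Ig$, less the probability that $h\in I$ and $|P|>1$. That correction is bounded in C.

### B. Small pockets

Let $P$ have $n\ge2$ sites and diameter at most $\ell/4$. We may assume $n\le\Lambda^2$. The internal Laplacian of $P$ has a gap of at least $e^{-\sqrt\Lambda}$. So $H_P$ has at most one eigenvalue $\lambda\le4s$, and its eigenvector is nearly constant. It follows that

$$T=\sum_{j\notin P}f(x_j),\qquad f(y)=\frac1n\sum_{i\in P}t(|y-x_i|),$$

is at most $2\lambda$. Second-order perturbation theory then gives $\lambda-T\prec s^2$. Hence $\lambda\in I$ implies $T\in I'$, for a slightly larger interval $I'$.

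By the Mecke formula we may fix the sites of $P$ and treat the others as Poisson. Where $f(y)\le5s$ we have $|y|^\nu\ge\Lambda/2$ and $-\partial_{|y|}f\ge c|y|^{\nu-1}f$. Radial integration in (14) gives

$$\mathbb P(T\in I')\le C\Lambda^{a-1}\frac{|I|}s\,\mathbb P(T\le5s).$$

The event $T\le5s$ requires empty balls of radius $t^{-1}(5ns)\asymp\ell^2$ around all sites of $P$. If $x$ is the site farthest from the origin, its probability is at most $(5n)^\alpha F(s)e^{-c\ell^{2d-2}|x|}$. Relative to $\int_Ig$, this class therefore contributes at most

$$C\sum_{n\ge2}n^\alpha\int_{|x|\le\ell}\frac{(\alpha|x|^d)^{n-2}}{(n-2)!}e^{-c\ell^{2d-2}|x|}dx\le C\int_{|x|\le\ell}e^{C|x|^d-c\ell^{2d-2}|x|}dx\to0 .$$

### C. Large pockets

The matrix $H_P$ is determined by the sites in $B(0,\Lambda^4)$, of which we may assume at most $\Lambda^{5d}$. Define $r_\lambda$ by $t(r_\lambda)=\Lambda^{11d}\lambda$.

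Suppose $H_P$ has an eigenvalue at most $\lambda$, where $\lambda\ge s$. Then some nonempty $P'\subset P$ is farther than $r_\lambda$ from all other sites. Otherwise every site of $P$ would be tied to the outside by at most $|P|$ springs of strength at least $t(r_\lambda)$, giving $H_P\ge t(r_\lambda)/|P|^2>\lambda$.

Choose two sites realizing the diameter of $P'$. The two outward half-balls of radius $r_\lambda$ at these sites are empty. If $|P'|=1$, a full ball is empty. By the Mecke formula,

$$N([0,\lambda])\le\Lambda^CF(\lambda),\qquad s\le\lambda\le1.\tag{16}$$

The bound is trivial when $r_\lambda$ is undefined.

Now let $\lambda=4s$ and $\operatorname{diam}P>\ell/4$. We find an extra empty volume $c\ell^d$ in each of two cases.

* **$P'$ has diameter above $\ell/4$.** Take a site of $P'$ that is extreme in a direction perpendicular to the diameter. Its outward half-ball is empty. The part lying in the slab between the first two half-balls has volume at least $c\ell r_\lambda^{d-1}$.
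* **$P'$ has diameter at most $\ell/4$.** Around $x\in P'$ the shell between radii $\ell/4$ and $r_\lambda$ is empty. In another $\ell$-cluster of $P$, take the site farthest from $x$. Its outward half-ball of radius $\ell$ is empty and lies outside the shell.

These regions are determined by at most three sites. The event thus has probability at most $\Lambda^CF(s)e^{-c\ell^d}$.

It remains to gain the factor $|I|/s$. Dilate the configuration by $e^\vartheta$, with $0\le\vartheta\le\Lambda^{-6d}$. On the configurations considered, this changes the law by a factor of at most two. Each distance crosses each threshold in our definitions at most once. So the range of $\vartheta$ splits into at most $\Lambda^C$ intervals on which $P$ and its springs are fixed.

Take an eigenpair with $\lambda\le4s$ and extend $\phi$ by zero. Summing the eigenvalue equation over a superlevel set of $\pm\phi$ gives $t_{ij}|\phi_i-\phi_j|\le\lambda\|\phi\|_1$. Springs shorter than 1 therefore carry energy at most $\Lambda^C\lambda^2\le\lambda/2$, and

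$$-\frac{d\lambda}{d\vartheta}=\frac\nu2\sum_{i,j}t_{ij}|x_i-x_j|^\nu(\phi_i-\phi_j)^2\ge\lambda .$$

On each interval, each eigenvalue thus stays in $I$ for a range of $\vartheta$ of length at most $4|I|/s$. This can happen only if the undilated configuration has the empty regions above, shrunk by the factor $\exp(-\Lambda^{-6d})$. That leaves their probability bound intact.

Averaging over $\vartheta$ bounds this class by $\Lambda^CF(s)e^{-c\ell^d}|I|/s=o(\int_Ig)$. The same argument with $h$ in place of $\lambda$ bounds the correction in A, since $h\le4s$ and $|P|>1$ force $P$ to be large and to have an eigenvalue at most $4s$.

### Added together

Uniformly in $I$,

$$N(I)\sim\sigma(I)\sim\int_Ig.\tag{17}$$

In case (A) put $\delta=\pi s^2g(s)$, with $\beta=0$ for $\nu>d$ and $\beta=\alpha$ for $\nu=d$. In case (B) fix any $\beta\in(0,1)$ and put $\delta=s^{1+\beta}$. In every case $\delta=s^{1+\beta+o(1)}=o(s)$. From now on $z$ lies in

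$$\mathcal D=\{|E|\le2s,\ \eta=s\}\cup\{s/2\le E\le2s,\ \delta/\Lambda\le\eta\le s\}.$$

For $i$ in a pocket of diameter at most $\Lambda^3$ let

$$m_i=s[(H_P-z)^{-1}1]_i,\qquad w_i=s\|(H_P-z)^{-1}\|,$$

and set both to zero elsewhere. Then $m_i\prec w_i\le s/\eta$, and

$$\mathbb E_0m=s\int\frac{\sigma(d\lambda)}{\lambda-z},\qquad \mathbb E_0|m|^2=s^2\int\frac{\sigma(d\lambda)}{|\lambda-z|^2}.$$

Let $\Upsilon=\sup_{\mathcal D}s\int|\lambda-z|^{-1}N(d\lambda)$. By (17) near $s$ and (16) on dyadic intervals, $\Upsilon\le\Lambda^C\max_{s\le\lambda\le1}sF(\lambda)/\lambda$. Therefore

$$\Upsilon\to0,\qquad\mathbb E_0w\le\Upsilon\prec s^\beta,\qquad\mathbb E_0w^2\prec1,\qquad|\mathbb E_0m|\le\Upsilon.\tag{18}$$

If $z/s\to1$ and $\eta\asymp\delta$, then (17) evaluates the integral of the Poisson kernel:

$$\eta\,\mathbb E_0|m|^2=\pi s^2g(s)+o(\delta).\tag{19}$$

Here the part outside $[s/4,4s]$ is at most $C\eta\Upsilon$.

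## V. FLUCTUATIONS: $u-\mathbb Eu$

### A. Sums over pockets

For a deterministic $Q\ge0$ and $n=1,2$,

$$\sum_iQ(x_i)w_i^n\prec\|Q\|_1\,\mathbb E_0w^n+\max_iQ(x_i)w_i^n.\tag{20}$$

Indeed, the sums over cubes of side about $\Lambda^4$ split into boundedly many independent families. Apply Bernstein's inequality to them, truncated at each dyadic level, and then choose the level of the maximum.

Put $W=1+J*w$. By (20), $W\prec1+s^{3/2}/\eta$ and $W^2\prec1+J^2*w^2$. The kernel $J*J*J^2$ has integral $\prec s$ and supremum $\prec s^2$. So (20) also gives $J*J*W^2\prec1+s^4/\eta^2\prec1$. The Schur test with weight $W$, applied to the kernel $W(x)(J*J)(x-x')W(x')$, now shows that for all $v$

$$\int W^2\,(J*|v|)^2\,dx\prec\|v\|^2.\tag{21}$$

### B. Adding one site

Let $\Psi(z)$ be the maximum of $|R_{yy'}|$ over anchored $y,y'$. Let $f$ be a deterministic function with $|f|\le1$, and put $u=Rf$. Suppose that, for deterministic $\psi\ge1$ and $\Phi\ge1/s$,

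$$\Psi\prec\psi,\qquad\max_{i\ \rm anchored}|u_i|\prec\Phi .$$

Put $\theta=(s^2\psi/\eta)^{1/2}$. By (9), $u_i\prec\Phi(1+w_i)$. By (13), $\operatorname{osc}_xu\prec s^{1/2}\Phi W(x)\prec\Phi\theta$.

We estimate the change of $\Theta=u_{y(x_0)}$ when a site is added at $x$. The new site might create or destroy a resonance. We therefore compare both $\xi$ and $\xi+x$ with a third configuration $\xi'$ that has no pocket near $x$.

By regularity, some sphere about $x$ with radius in $[\Lambda^6,2\Lambda^6]$ stays at distance $\Lambda^4$ from all empty cells. Obtain $\xi'$ from $\xi+x$ by adding a uniformly placed site in each cell inside this sphere that is empty in $\xi$. The pockets of $\xi'$ are exactly those of $\xi$ outside the sphere, with unchanged matrices. Hence $W'\le W$.

For $x$ uniform in a given cell, there are $\Lambda^{C\Lambda/\ell}=s^{-o(1)}$ possible sets of filled cells. By the Mecke formula, each added site multiplies probabilities by at most $\Lambda+2$. So negligible events for $\xi$ are negligible for $\xi+x$ and $\xi'$. In particular, the solution $u'$ on $\xi'$ obeys the bounds above.

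Let $y=y(x_0)$ and $v=R\mathbf 1_y$, both computed in $\xi$. Then

$$u'_y-u_y=\sum_{i\in\xi}v_i\,r_i,\qquad r_i=[(H-z)u'-f]_i=\sum_{j\ \rm new}t_{ij}(u'_j-u'_i).$$

Here $r_i\prec\operatorname{osc}_xu'$ and $\sum_ir_i=\sum_{j\ \rm new}(zu_j'+f_j)\prec s\Phi$.

Let $v^\circ=v-\hat v$ on the pockets inside the sphere, and $v^\circ=0$ elsewhere. On the support of $r$, the function $v-v^\circ$ is within $\operatorname{osc}_xv$ of $v_{y(x)}$. Its contribution is therefore $\prec\operatorname{osc}_xv\,\operatorname{osc}_xu'+s\Phi|v|_x$.

On each pocket $H_Pv^\circ=zv$. The total current leaving a pocket is bounded by the $\ell^1$ norm of its source, so $\|Hv^\circ\|_1\prec s|v|_x$. Thus

$$\sum_iv_i^\circ r_i=\sum_i(Hv^\circ)_iu_i'-\sum_iv_i^\circ(zu_i'+f_i)\prec s\Phi|v|_x .$$

The site $y(x_0)$ can change only if $|x-y|\le\Lambda^7$, and this costs $\operatorname{osc}_xu'$. Using (13) for $v$ we obtain

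$$\Theta(\xi')-\Theta(\xi)\prec A_x(\xi):=\Phi\big[sW(x)\,(J*|v|)(x)+W(x)J(x-y)+s|v|_x\big].$$

The same argument gives $\Theta(\xi')-\Theta(\xi+x)\prec A_x(\xi+x)$.

### C. Collecting terms

We have $\|v\|^2=\eta^{-1}\operatorname{Im}R_{yy}\prec\psi/\eta$. With (21),

$$\int A_x^2\,dx\prec\Phi^2\big(s^2\psi/\eta+s+s^4/\eta^2\big)\prec\Phi^2\theta^2.$$

The same bound holds for $\sup_xA_x^2$ and $\sum_iA_{x_i}^2$. This is because $J$ varies by bounded factors over unit distances and cells hold at most $\Lambda$ sites.

Let $T=|\Theta-\mathbb E\Theta|$ and $T_0=s^{-\epsilon}\Phi\theta$. By (7), $\mathbb ET^2\le CT_0^2$. Apply (7) to $T^n$, and use the Mecke formula on the terms containing $A_x(\xi+x)$. This gives

$$\mathbb ET^{2n}\le(\mathbb ET^n)^2+C_nT_0^2\,\mathbb E(T+T_0)^{2n-2}.$$

By induction $\mathbb ET^{2n}\le C_nT_0^{2n}$ for every $n$. We conclude that

$$|u_{y(x)}-\mathbb Eu_{y(x)}|+\operatorname{osc}_xu\prec\Phi\theta.\tag{22}$$

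## VI. AVERAGED PROPAGATOR: $G(p,z)$

### A. Plane waves

Put $\kappa=(1-\beta)/2$ and $p_0=s^{1/2-\kappa/4}$. Assume for now that $\Psi\prec s^{-\kappa}$ on the part of $\mathcal D$ above some height, and let $z$ lie in that part. With $\psi=s^{-\kappa}$ we have $p_0\le\theta\prec s^{\kappa/2}$.

Take $f=e^{ip\cdot x}$ with $|p|\le p_0$. By translation invariance, $\mathbb Eu_{y(x)}=G_*e^{ip\cdot x}$ for some number $G_*$. Equation (22) improves any admissible $\Phi$ to $|G_*|+1/s+\Phi\theta$. Starting from a polynomial bound, finitely many iterations give $\Phi=|G_*|+1/s$. Then (9) and (22) yield, at every site,

$$e^{-ip\cdot x_i}u_i-G_*-(1+zG_*)\frac{m_i}s\prec\Phi\theta(1+w_i).\tag{23}$$

The mean of $e^{-ip\cdot x_i}u_i$ at a typical site is $G$. Let $V$ be its variance. By (18) and (23),

$$G=G_*+o(\Phi),\qquad V^{1/2}-\frac{|1+zG_*|}s(\operatorname{Var}_0m)^{1/2}\prec\Phi\theta.\tag{24}$$

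The identities $\operatorname{Im}R=\eta R^*R$ and $\partial_zR=R^2$, together with the symmetry $p\to-p$, give

$$\operatorname{Im}G=\eta\,(|G|^2+V),\qquad|\partial_zG-G^2|\le V.\tag{25}$$

Consider the scaled dispersion $S_p(z)=(z+1/G)/s$. Its spherical derivative is

$$\frac{|\partial_zS_p|}{1+|S_p|^2}=\frac{s\,|\partial_zG-G^2|}{s^2|G|^2+|1+zG|^2}\le\frac{CV}{s\Phi^2}\le\frac Cs\,\mathbb E_0|m|^2+\frac{s^{1-\kappa-\epsilon}}\eta .$$

Integrate from $z_0=s(-1+i)$ horizontally to $E+is$, and then down to $z$. Since $1-\kappa>\beta$, the spherical distance satisfies

$$\operatorname{dist}\big(S_p(z),S_p(z_0)\big)\le C\Upsilon+s^{1-\kappa-2\epsilon},\tag{26}$$

which for small $\epsilon$ is both $o(1)$ and $\prec s^\beta$.

At $z_0$ we have $G=\int_0^\infty e^{z_0\tau}\,\mathbb E_0e^{ip\cdot X_\tau}d\tau$. By (F1), $sG$ is bounded in $C^2$ as a function of $q=p/\sqrt s$, and it tends to $1/(Dq^2+1-i)$. Hence

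$$S_p(z_0)\to Dq^2\quad\text{in }C^1_{\rm loc}.\tag{27}$$

Also by (F1), $\mu_p([0,Dp^2/2])\to0$ as $p\to0$. So $|S_p(z_0)|\ge10$ when $C\sqrt s\le|p|\le p_0$.

### B. The bound on $\Psi$

At $\eta=s$ we have $|R|\le CK$ as operators, so $\Psi\prec1$ by (11). Further, $|\partial_\eta R_{yy'}|\le\|R\mathbf 1_y\|\,\|R\mathbf 1_{y'}\|\le\Psi/\eta$. Lowering $\eta$ by a factor therefore raises $\Psi$ by at most that factor. For $\beta=0$ this already gives $\Psi\prec1$ on $\mathcal D$.

For $\beta>0$ we show that the assumption in A improves itself. Let $s/2\le E\le2s$. By (26), $|G|\le1/s$ for $C\sqrt s\le|p|\le p_0$. For smaller $p$, (26) and $|G|\le1/\eta$ give

$$G\prec s^{-1}\big(|\operatorname{Re}S_p(z_0)-E/s|+s^\beta\big)^{-1}.$$

By (27) the radial zero of $\operatorname{Re}S_p(z_0)-E/s$ is simple. Therefore

$$L^{-d}\sum_{|p|\le p_0}\big(|G(p,z)|+1/s\big)\prec p_0^d/s\le s^{-\kappa/2}.\tag{28}$$

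Let $y,y'$ be anchored and $v=R\mathbf 1_y$. Take a Schwartz function $\varphi$ of integral one, with Fourier support in the unit ball. Let $f$ be the periodization of $\rho^{-1}p_0^d\varphi(p_0(\cdot-y'))$. Expanding $f$ in plane waves and using (28) gives

$$\sum_if_iv_i=(Rf)_y\prec s^{-\kappa/2}.$$

By Poisson concentration, $\sum_if_i=1+o(1)$ outside a negligible event, uniformly in the centre $y'$.

We compare this weighted sum with $v_{y'}$. Let $y''$ be anchored with $|y''-y'|\prec1/p_0$. Summing (12) along the segment between them and using (11) gives $K_{y''j}-K_{y'j}\prec Q(x_j)$, where $Q\le1$ and $\|Q\|_1\prec s^{-1/2}/p_0$. Now $v=K[(z+s)v+\mathbf 1_y]$ and $v_j\prec\Psi(1+w_j)$, so (20) gives

$$v_{y''}-v_{y'}\prec1+\Psi\,(s^{\kappa/4}+s^2/\eta).$$

On pockets $v_i-\hat v_i\prec\Psi w_i$, and (20) gives $\sum_i|f_i|w_i\prec s^\beta+p_0^ds/\eta$.

Altogether $\Psi\prec s^{-\kappa/2}+s^c\Psi$ with $c>0$, so $\Psi\prec s^{-\kappa/2}$. We may now lower $\eta$ by the factor $s^{\kappa/2}$ and keep $\Psi\prec s^{-\kappa}$. After finitely many steps, (23)–(26) hold on all of $\mathcal D$.

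### C. The line shape

Take $p=k$ along an axis, $s=Dk^2$, and $L$ a multiple of $2\pi/|k|$. By (26) and (27), $S_k\to1$ uniformly on $\mathcal D$. So there is an $E_k\sim s$ with $\operatorname{Re}[1/G(k,E_k+i\delta)]=0$.

Let $z=E_k+\delta\zeta$, with $\zeta$ in a compact subset of the upper half-plane. Then $s|G|\to\infty$. Equations (18), (19) and (24) give $V/|G|^2=\mathbb E_0|m|^2+o(1)$. The first identity in (25) becomes

$$\operatorname{Im}\Big(-\frac1G\Big)=\eta+\frac{\eta V}{|G|^2}=\eta+\pi s^2g(s)+o(\delta).\tag{29}$$

The function $-1/(\delta G)$ is holomorphic in $\zeta$, and its real part vanishes at $\zeta=i$. Its imaginary part tends locally uniformly to $\operatorname{Im}\zeta+1$ in case (A), and to $\operatorname{Im}\zeta$ in case (B). Hence

$$\delta\,G(k,E_k+\delta\zeta)\to-\frac1{\zeta+i}\quad\text{(A)},\qquad\delta\,G(k,E_k+\delta\zeta)\to-\frac1\zeta\quad\text{(B)}.$$

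These are the Stieltjes transforms of the standard Lorentzian and of a point mass at zero. With $\omega_k=\sqrt{E_k}$, the scale $\delta$ in $\lambda$ becomes $\delta/(2\omega_k)$ in $\omega$. Together with (15) this proves (A). Taking $\beta$ close to 1 proves (B).

### D. The long-time tail

Let $b=-Hx^{(1)}$ be the local drift and $\mu_b$ its spectral measure. For a reversible walk [14],

$$Z(\tau)=-\int e^{-\lambda\tau}\mu_b(d\lambda),\qquad D'(s)=\int\frac{\mu_b(d\lambda)}{(\lambda+s)^2},\qquad D(0+)=D.$$

Take $z=z_0$, and let $f=x^{(1)}/(2\varrho)$ for $|x|\le2\varrho$ and $f=0$ elsewhere. Since $|R_{ij}|\le K_{ij}$, we have $|u|\le1/s$. By reflection, $\mathbb Eu_{y(0)}=0$. Equation (22) with $\psi=1$, together with (9), gives $u_i\prec s^{-1/2}$ in the unit ball.

There $Rb=-2\varrho(f+z_0u)\prec1$. Averaging gives $\int|\lambda-z_0|^{-2}\mu_b(d\lambda)\prec1$. Hence $Z(1/s)\prec s^2$ and $D'(s)\prec1$, which is (C). ∎

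## VII. CONCLUSION

For $\nu>d$ the long-wave line width is $\omega^{1+o(1)}$ at every density, although each order of the high-density expansion gives Rayleigh's law. There is no conflict with the diagrammatic results [2,3], because (5) is exponentially small in $\rho$. At high density it exceeds the Rayleigh term only at extremely low frequencies.

For $\nu=d$ and $\alpha<1$ the exponent $1+2\alpha$ varies continuously with density. The disputed $\omega^2$ law therefore does occur in model (1), though for a reason unrelated to the approximation in [1]. For $t=e^{-r^3}$ in $d=3$ at $\rho=3/(8\pi)$,

$$\Delta_k=\tfrac12\sqrt\pi\,e^{-\gamma/2}\,\omega_k^2 .$$

For Gaussian springs in the plane, the width exceeds $\omega^3$ by a power exactly when $\rho<1/\pi$. In the convention $t=e^{-r^2/2}$ of [5] this threshold is the density $1/(2\pi)$, well below the density 1 at which cubic damping was fitted there.

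Finally, the damping cannot in general be read off from $D(z)$. That identification would pair the width $\omega^{1+2\alpha}$ with a VAF tail $\tau^{-1-\alpha}$, which (C) excludes.

We have not proved Rayleigh's law above the threshold, only the upper bound (B). For $d\ge3$ we expect (4) to persist up to $\alpha=d/2$, but our estimates stop at $\alpha=1$. Springs with $\nu<d$, including the Gaussian in three dimensions, are not covered.
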